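\documentclass[draft,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{ex}{\sc Example}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\Diamond$\end{ex}}

\begin{document}

\title{A Shorter Tale of Huffman}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lotker and Vit\'anyi showed that a binary prefix code of minimal expected
length for $n$ source words, some of which have individually prescribed
code-word lengths, can be found in $O(n^3)$ steps. We give a short proof
from Kraft's inequality alone. It rests on one recurrence with two terms,
and uses neither code trees nor Huffman's algorithm. A second short
argument, independent of the recurrence, proves that their original
algorithm is correct, and that it takes $O(n^3)$ steps once the prescribed
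lengths are capped at $n$, which loses no generality. Arithmetic operations
count as single steps, and trailing zeros of very long code words are
output as a count.
\end{abstract}

\section{Introduction}

A source emits words $x_1,\ldots,x_n$, where $n\geq 2$, with probabilities
$p_1,\ldots,p_n$. A {\em prefix code} assigns to each source word a binary
string, its code word, so that no code word is a prefix of another. If the
code word of $x_i$ has $\lambda_i$ bits, then the expected code-word length
is $\sum_i p_i\lambda_i$. Huffman's algorithm \cite{Hu52} minimizes this
quantity.

Lotker and Vit\'anyi \cite{LV06} asked for the minimum under {\em equality
restrictions}. Index the source words so that $x_1,\ldots,x_M$ are
{\em free}, with $p_1\geq\cdots\geq p_M$, while for every $i>M$ a positive
integer $l_i$ is given and we require $\lambda_i=l_i$. Their main theorem
is that an optimal code can be constructed in $O(n^3)$ steps, by a method
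they call Algorithm A. The proof locates the subtrees that the restricted
words leave unused. It then rearranges an optimal tree, by repeated
interchanges of leaves and subtrees, until each of these subtrees holds a
contiguous segment of the free words. Finally it builds a Huffman tree for
every segment and chooses among the segments by dynamic programming.

We obtain the cubic bound without any of this structure
(Theorem~\ref{thm.B}). The idea is to choose the lengths from the longest
to the shortest. When all remaining lengths are at most $d$, the words
already treated matter only through their Kraft sum, rounded up to a
multiple $t2^{-d}$. The integer $t$ never exceeds $n$, so there are few
subproblems. Since the theorem of \cite{LV06} names a particular algorithm,
we also prove it for that algorithm (Theorem~\ref{thm.A}). There, a
comparison of two partial sums replaces the rearrangement of trees.

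The only result used for Theorem~\ref{thm.B} is Kraft's \cite{Kr49}: a
prefix code with nonnegative integer lengths $\lambda_1,\ldots,\lambda_n$
exists if and only if
\begin{equation}\label{eq.kraft}
\sum_{i=1}^n 2^{-\lambda_i}\leq 1 .
\end{equation}
To construct one, sort the lengths in nondecreasing order and give word $i$
the first $\lambda_i$ bits after the binary point of
$\sum_{r<i}2^{-\lambda_r}$ (the {\em canonical code} \cite{SK64}). This
takes $O(n^2)$ steps if all lengths are $O(n)$.

As in \cite{LV06}, an arithmetic operation or comparison is one step. A
prescribed length can be arbitrarily large compared with $n$, so we allow a
final run of zeros in a code word to be output as a count.

{\bf Related Work:}
Dynamic programming over the levels of a code tree is a standard method,
both from the top down \cite{GR98} and from the bottom up (see
\cite{GZ08}). Closest to ours is its use by Baer \cite{Ba08}, who requires
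all lengths to lie in one common set and needs $O(n^4)$ steps. Golin, Xu and
Yu \cite{GXY09} save a factor $n$ by computing table entries in batches.
For unrestricted codes, the choice between placing one word and moving one
level is folklore. What we add is that this method, with a rounded Kraft
sum, handles individual restrictions directly. The bound $1-2^{-k}$ in the
proof of Lemma~\ref{lem.cap} is also used in \cite[Theorem 1]{Ba08}.

A different route is that of Larmore and Hirschberg \cite{LH90}, who turn
length-limited coding into a knapsack problem whose sizes are powers of two.
Seddighin and Seddighin \cite{SS26} use such a reformulation for an
arbitrary bound on the Kraft sum. Together with a length bound like
Corollary~\ref{cor.cap}, it applies to the present problem too. It requires
a translation of lengths into knapsack items, a translation back, and a
correctness proof for the greedy pairing of items. We need none of these.
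Our aim is a simple proof, and we claim no gain in speed.

\section{Code-Word Lengths under Equality Restrictions}

Call a vector $(\lambda_1,\ldots,\lambda_M)$ of positive integers
{\em feasible} if
\begin{equation}\label{eq.feasible}
\sum_{i\leq M}2^{-\lambda_i}+\sum_{i>M}2^{-l_i}\leq 1 ,
\end{equation}
and call $\sum_{i\leq M}p_i\lambda_i$ its {\em cost}. The restricted words
add a constant to the expected length. So by \eqref{eq.kraft} our task is to
find a feasible vector of minimal cost. We first show that lengths above
$n$ play no role.

\begin{lemma}\label{lem.cap}
If $n$ nonnegative integers satisfy \eqref{eq.kraft}, then they still do
after {\em capping}, that is, after those larger than $n$ are replaced
by $n$.
\end{lemma}
\begin{IEEEproof}
Let $k$ of the integers be at most $n$. We may assume $k<n$. The
contribution of these $k$ to \eqref{eq.kraft} is then less than $1$. Being a
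sum of $k$ powers of two, it has at most $k$ ones in binary, so it is at
most $1-2^{-k}$. After capping, the others contribute
$(n-k)2^{-n}\leq 2^{n-k}2^{-n}=2^{-k}$.
\end{IEEEproof}

Thus, capping a feasible vector makes it feasible for the capped
restrictions, at no greater cost. Conversely, a vector that is feasible for
the capped restrictions clearly satisfies \eqref{eq.feasible}. Also, sorting
a vector preserves feasibility, and does not increase the cost because
$p_1\geq\cdots\geq p_M$. This proves the following.

\begin{corollary}\label{cor.cap}
If a feasible vector exists, then the minimal cost is attained by one with
$\lambda_1\leq\cdots\leq\lambda_M\leq n$. Capping the $l_i$ changes neither
the existence of a feasible vector nor the minimal cost.
\end{corollary}

Appending zeros to code words preserves the prefix property. Hence an
optimal code for the capped restrictions becomes an optimal code for the
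original ones when we {\em pad} each restricted word with zeros to length
$l_i$.

\begin{example}\label{ex.long}
Take probabilities $(0.5,0.3,0.2)$, with $M=2$ and $l_3=100$. Capping
replaces $100$ by $3$, and an optimal code is then $0,10,110$. Appending
$97$ zeros to the last word solves the original problem.
\end{example}

\section{Optimal Code by Rounding}

\subsection{Recurrence}

Assume that the restrictions are capped, and let $r_d$ be the number of
restricted words of length $d$. For integers $0\leq d\leq n$,
$0\leq j\leq M$ and $t\geq 0$, let $G[d,j,t]$ be the minimum of
$\sum_{i\leq j}p_i\lambda_i$ over the integer vectors with
$1\leq\lambda_1\leq\cdots\leq\lambda_j\leq d$ and
\begin{equation}\label{eq.state}
\sum_{i\leq j}2^{-\lambda_i}+\sum_{e=1}^{d}r_e2^{-e}+t2^{-d}\leq 1 .
\end{equation}
For $j=0$ the only candidate is the empty vector, and a minimum over no
vectors is $\infty$. By Corollary~\ref{cor.cap}, the minimal cost we seek is
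$G[n,M,0]$. By definition, $G[0,j,t]$ is $0$ if $j=0$ and $t\leq 1$, and is
$\infty$ otherwise.

\begin{lemma}\label{lem.rec}
For $d\geq 1$, with the first term omitted if $j=0$,
\begin{equation}\label{eq.rec}
G[d,j,t]=\min\Bigl\{\,dp_j+G[d,\,j-1,\,t+1],\;\;
G\bigl[d-1,\,j,\,\lceil (t+r_d)/2\rceil\bigr]\Bigr\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a vector with $\lambda_j=d$, deleting $\lambda_j$ and raising $t$ by one
leaves \eqref{eq.state} unchanged. These vectors give the first term.

Every other vector has all its entries at most $d-1$. Then, apart from
$(t+r_d)2^{-d}$, every term on either side of \eqref{eq.state} is a multiple
of $2^{-(d-1)}$. Rounding $(t+r_d)2^{-d}$ up to such a multiple, namely
$\lceil (t+r_d)/2\rceil 2^{-(d-1)}$, therefore gives an equivalent
inequality. These vectors give the second term.
\end{IEEEproof}

\subsection*{Algorithm B}

\noindent{\bf Input:} The probabilities and the equality restrictions.

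\noindent{\bf Step 1:} Sort the free probabilities, cap the $l_i$, and count
$r_1,\ldots,r_n$.

\noindent{\bf Step 2:} Evaluate $G[n,M,0]$ recursively by \eqref{eq.rec},
storing each entry so that it is computed only once. If the value is
$\infty$, report that no code exists and stop.

\noindent{\bf Step 3:} Follow minimizing terms from $[n,M,0]$ until $d=0$.
Whenever the first term is taken at $[d,j,t]$, set $\lambda_j:=d$.

\noindent{\bf Step 4:} Form the canonical code for these lengths and the
capped $l_i$, and pad the restricted words.

\noindent{\bf end of Algorithm}

\begin{theorem}\label{thm.B}
For any $n\geq 2$ probabilities and any equality restrictions, Algorithm B
takes $O(n^3)$ steps. It returns a prefix code of minimal expected length
among those obeying the restrictions, or correctly reports that there is
none.
\end{theorem}
\begin{IEEEproof}
Corollary~\ref{cor.cap} and Lemma~\ref{lem.rec} give correctness. The
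quantity $t+j+r_1+\cdots+r_d$ equals $n$ at $[n,M,0]$, and neither recursive
call in \eqref{eq.rec} increases it. So $t\leq n$ throughout, and Step 2
computes at most $(n+1)^3$ entries, in $O(1)$ steps each. The rest of the
algorithm takes $O(n^2)$ steps.
\end{IEEEproof}

\section{Optimal Code by Free Stubs}

We now treat the algorithm of \cite{LV06}, without using the previous
section. The restrictions need not be capped. That algorithm calls Huffman's
as a subroutine, and we use its standard guarantee: for $s\geq 1$ sorted
weights $w_i\geq 0$, it finds in $O(s)$ steps a code tree whose lengths
$\mu_i$ minimize $\sum w_i\mu_i$ over the nonnegative integers with
$\sum 2^{-\mu_i}\leq 1$ \cite{Hu52,vL76}. Call this minimum the
{\em Huffman cost}.

\subsection{Reduction to Segments}

Put $Q=1-\sum_{i>M}2^{-l_i}$. We assume $M\geq 1$ and $Q>0$, since otherwise
there is no length to choose or no code exists. Write $Q$ in binary:
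\[
Q=2^{-h_1}+\cdots+2^{-h_m},\qquad 0\leq h_1<\cdots<h_m .
\]
By \eqref{eq.kraft}, there is a prefix code consisting of words of the
prescribed lengths $l_i$ and $m$ further words of lengths $h_1,\ldots,h_m$.
The latter are the {\em free stubs} of \cite{LV06}. A {\em cut} is a
sequence $0=i_0<i_1\leq\cdots\leq i_m=M$. Its $k$th {\em segment} consists
of the indices $i$ with $i_{k-1}<i\leq i_k$. The next lemma is an arithmetic
form of \cite[Lemma 3]{LV06}.

\begin{lemma}\label{lem.cut}
For every feasible vector with $\lambda_1\leq\cdots\leq\lambda_M$ there is a
cut such that, for each $k$, the sum of $2^{-\lambda_i}$ over the $k$th
segment is at most $2^{-h_k}$.
\end{lemma}
\begin{IEEEproof}
Let $S_i=\sum_{r\leq i}2^{-\lambda_r}$ and $Q_k=\sum_{r\leq k}2^{-h_r}$. We
claim that $S_{i-1}<Q_k<S_i$ never holds. If $h_k\leq\lambda_i$, then all
three numbers are multiples of $2^{-\lambda_i}=S_i-S_{i-1}$. If
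$h_k>\lambda_i$, then $S_i$ is a multiple of $2^{-h_k}$ not exceeding $Q$,
and $Q_k$ is the largest such multiple. This proves the claim.

Let $i_k$ be the largest $i\leq M$ with $S_i\leq Q_k$. By the claim,
$S_{i_k}=\min\{Q_k,S_M\}$. So the $i_k$ form a cut, and
$S_{i_k}-S_{i_{k-1}}\leq Q_k-Q_{k-1}=2^{-h_k}$.
\end{IEEEproof}

\subsection*{Algorithm A (Lotker and Vit\'anyi)}

\noindent{\bf Input:} The probabilities and the equality restrictions, from
which $h_1,\ldots,h_m$ are computed.

\noindent{\bf Step 1:} For $1\leq i\leq j\leq M$ and $1\leq k\leq m$, let
$H[i,j,k]$ be $h_k(p_i+\cdots+p_j)$ plus the Huffman cost of
$p_i,\ldots,p_j$. For empty segments let $H[j+1,j,k]=0$.

\noindent{\bf Step 2:} For $1\leq j\leq M$, let $F[j,1]=H[1,j,1]$.

\noindent{\bf Step 3:} For $k=2,\ldots,m$ and $1\leq j\leq M$, let
$F[j,k]=\min_{1\leq i\leq j}\{F[i,k-1]+H[i+1,j,k]\}$.

\noindent{\bf Output:} Trace minimizing indices back from $F[M,m]$ to obtain
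a cut. Encode each word of the $k$th segment by the $k$th stub followed by
its Huffman code word within that segment.

\noindent{\bf end of Algorithm}

\medskip
The time analysis in \cite{LV06} uses $m\leq n$. This can fail: in
Example~\ref{ex.long} we have $n=3$ and $m=100$, and raising $l_3$ makes the
loop in Step 3 arbitrarily long. Capping repairs this.

\begin{theorem}\label{thm.A}
Let $n\geq 2$, $M\geq 1$ and $Q>0$. Algorithm A returns a prefix code of
minimal expected length among those obeying the restrictions, and takes
$O(n^3)$ steps if $m\leq n$. Preceded by capping and followed by padding, it
returns such a code in $O(n^3)$ steps whatever the prescribed lengths are.
\end{theorem}
\begin{IEEEproof}
Every cut yields a prefix code that obeys the restrictions and has cost
$\sum_k H[i_{k-1}+1,i_k,k]$. Unfolding Steps 2 and 3 shows that $F[M,m]$ is
the least of these costs. Take a sorted vector of minimal cost
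(Corollary~\ref{cor.cap}) and its cut from Lemma~\ref{lem.cut}. In the $k$th
segment the integers $\lambda_i-h_k$ satisfy Kraft's inequality, and in
particular are nonnegative. So $H[i_{k-1}+1,i_k,k]$ is at most the sum of
$p_i\lambda_i$ over that segment. Summing over $k$ shows that $F[M,m]$ is at
most the minimal cost, so the code returned is optimal.

Suppose $m\leq n$. The $l_i$ and $h_k$ are at most $2n$ integers with Kraft
sum exactly $1$. By Lemma~\ref{lem.cap}, applied to this list, none of them
exceeds $2n$. Hence binary arithmetic finds $Q$, the stubs and the restricted
code words in $O(n^2)$ steps. There are $O(n^2)$ Huffman computations of
$O(n)$ steps each, and the tables take $O(mn^2)$ further steps. The total is
$O(n^3)$.

Finally, after capping, $Q$ is still positive by Corollary~\ref{cor.cap}. It
is a multiple of $2^{-n}$ and at most $1$, so $m\leq n$. Padding then gives
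an optimal code for the original restrictions.
\end{IEEEproof}

\end{document}
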